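# On the Epistemic Limits of Personalized Prediction under Structured Gains and Adaptive Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that asks people for $k$ binary attributes should predict better for each of the resulting $d=2^k$ groups. Monteiro Paes, Long, Ustun and Calmon showed that verifying this takes exponentially many samples. Their lower bound allows the gains of different groups to be unrelated, and it fixes the sampling plan in advance. We study how much of the obstacle remains without these two premises. We assume that the gain has interactions of order at most $r\ge3$, so that it has $D=\sum_{j\le r}\binom kj$ parameters. We also let the auditor choose each sampled group after seeing all earlier data. Up to absolute constants, certifying a gain of $\epsilon$ with error $\delta$ takes $D\epsilon^{-2}\ln(d/\delta)$ samples without adaptivity and $D\epsilon^{-2}\ln(d/(D\delta))$ samples with it. We also find the leading constants. When $r$ and $d/D$ grow, $\epsilon\to0$, and $\delta\to0$ slowly, the two costs are asymptotic to $2D\epsilon^{-2}\ln d$ and $2D\epsilon^{-2}\ln(d/D)$. The lower bounds rest on a moment inequality for likelihood ratios that are stopped at different times.

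## 1 Introduction

People who disclose a diagnosis or undergo a test expect better predictions in exchange. A personalized model can disappoint them even when it is more accurate on average [2]. An audit must therefore examine the group that gains least. Monteiro Paes et al. [1] call the gain of this group the *benefit of personalization* (BoP), denoted $\gamma$.

The main theorem of [1] concerns tests of $\gamma<0$ against $\gamma\ge\epsilon$ with $m$ samples from each of $d$ groups. Its proof bounds the sum of the two error probabilities. In terms of their average $P_e$, it gives

$$2P_e\ \ge\ 1-d^{-1/2}(1+4\epsilon^2)^{m/2}.\tag{1}$$

An auditor might raise two objections to this bound. First, its hard instance changes the gain of one group and of no other, which requires an interaction among all $k$ attributes. Second, it does not cover an auditor who spends more samples on groups that look doubtful. The authors of [1] anticipate that assumptions on the distribution may relax their limits, but do not quantify by how much.

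This paper answers both objections at once. Table 1 summarizes the answer.

| | Gains | Sampling | Budget at which the lower bound vanishes | Matching audit |
|---|---|---|---|---|
| [1] | arbitrary | equal sizes | $\frac14\,d\ln d/\epsilon^2$ | no |
| [3] | arbitrary | given sizes | $d\ln d/\epsilon^2$ (equal sizes) | no |
| Theorem 1(i) | order $r$ | any nonadaptive plan | $2D\ln d/\epsilon^2$ | yes |
| Theorem 1(ii) | order $r$ | any adaptive plan | $2D\ln(d/D)/\epsilon^2$ | yes |

**Table 1:** Leading terms as $r\to\infty$ and $\epsilon\to0$. The last row assumes $d/D\to\infty$. Arbitrary gains correspond to $r=k$ and $D=d$.

Our contributions are as follows.

1. We prove a lower bound on the probability of error for every interaction order $3\le r\le k$ and every sampling plan, adaptive or not. Its leading constant is optimal as $r\to\infty$ and $\epsilon\to0$, at any speeds.
2. We give matching audits. This determines the sample complexity up to absolute constants, uniformly in $k$, $r$, $\epsilon$ and $\delta$.
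3. We identify the value of adaptivity. To first order, it saves a fraction $\ln D/\ln d$ of the budget.

**Related Work.** The closest work is [1] and its extension by Cornelis et al. [3] to general losses and unequal group sizes. Both treat unstructured gains and fixed samples. With equal sizes, that case is a sparse detection problem of classical type [4, 5]. The new content of our theorem lies in structured gains and general sampling plans.

Our model is also a linear bandit with $d$ arms in dimension $D$. Maiti, Xu and Jamieson [6] identify a near-best arm with $O(D\epsilon^{-2}\ln(d/(D\delta)))$ adaptive samples, and they characterize the cost of nonadaptive identification. The order of our adaptive upper bound is thus already known. Van Doornmalen et al. [7] determine the cost of learning a polynomial of fixed degree in the sup norm, allowing adaptive queries. Lower bounds for identification or learning do not transfer to our problem, in which the auditor reports only one bit. The difference between finding the best arm and estimating its value is studied in [6, 8].

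Several ingredients of our proof have precedents. Truncating a likelihood ratio before taking its second moment is standard [4]. Perry, Wein and Bandeira [9] used a form of this idea to find the detection threshold for a fully observed spiked tensor of large order. Spikes hidden in a Gaussian background yield adaptive query lower bounds in [10, 11, 12], and [12] also works in continuous time with level crossings of the likelihood. What we add is the inequality in Lemma 2. It lets us follow the likelihood up to the level $(d/D)^{1-o(1)}$, which produces both the term $\ln(d/D)$ and the constant 2.

## 2 Modeling the Benefit of Personalization

This section defines the gains and the structure we impose on them.

### 2.1 Preliminaries

The groups are the elements of $\mathcal G=\{0,1\}^k$, and $d=2^k$. We are given a generic classifier $h_0:\mathcal X\to\{0,1\}$ and a personalized classifier $h_p:\mathcal X\times\mathcal G\to\{0,1\}$. A sample from group $g$ is an independent draw $(X,Y)$ from an unknown distribution attached to $g$. It determines

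$$Z=\mathbf 1[h_p(X,g)=Y]-\mathbf 1[h_0(X)=Y]\in\{-1,0,1\}.$$

**Definition 1** (Benefit of Personalization [1]). The *gain* of group $g$ is $\theta(g)=\mathbb E[Z\mid g]$. The BoP is $\gamma=\min_g\theta(g)$.

### 2.2 The Order of Interaction

**Definition 2** (Order). The gain has *order $r$* if $\theta$ is a polynomial of degree at most $r$ in the attributes. These polynomials form a space of dimension $D=\sum_{j\le r}\binom kj$.

**Example.** With $r=3$, the gain may contain a term specific to older women with diabetes, and a similar term for every other triple of attributes. With $r=k$ there is no restriction.

### 2.3 Assumptions

We take $3\le r\le k$ and $0<\epsilon\le1/4$, both known to the auditor. We assume that each group $g$ has an input $x_g$ with $h_p(x_g,g)\ne h_0(x_g)$. Otherwise some group has gain zero under every distribution, and there is nothing to certify.

## 3 Testing with Structured Gains

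This section describes the audits we allow and states the main theorem.

### 3.1 Hypothesis Testing Setup

Among distributions whose gain has order $r$, we test

$$H_0:\gamma<0\qquad\text{against}\qquad H_1:\gamma\ge\epsilon .$$

**Definition 3** (Audit). An *audit with budget $n$* successively chooses at most $n$ groups $g_1,g_2,\dots$ and receives one sample from each. It then either certifies the model ($\Psi=1$) or refuses ($\Psi=0$). Its choices may be randomized and may depend on earlier samples. It is *nonadaptive* if all groups are chosen before any sample is seen. It is *balanced* if, in addition, either the $n$ groups are i.i.d. uniform, or $n=md$ and each group appears $m$ times.

**Definition 4** (Probability of Error). The probability of error of an audit is

$$P_e=\tfrac12\Big[\sup_{H_0}\Pr(\Psi=1)+\sup_{H_1}\Pr(\Psi=0)\Big].$$

### 3.2 Impossibility Results for All Sampling Plans

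Set

$$n_{\rm na}=\frac{2D\ln d}{\epsilon^2},\qquad n_{\rm ad}=\frac{2D\ln(d/D)}{\epsilon^2}.$$

**Theorem 1** (Lower Bound on the Probability of Error). *There is an absolute constant $C\ge1$ with the following property. Let $k\to\infty$, and let the order $3\le r\le k$, the threshold $0<\epsilon\le1/4$, the budget $n$ and the audit depend on $k$ arbitrarily.*

*(i) If the audit is nonadaptive, then $P_e\ge\frac12\big(1-Cn/n_{\rm na}\big)-o(1)$.*

*(ii) If $d/D\to\infty$, then every audit has $P_e\ge\frac12\big(1-Cn/n_{\rm ad}\big)-o(1)$.*

*If also $r\to\infty$ and $\epsilon\to0$, then (i) and (ii) hold with $C=1$, and:*

*(iii) If the audit is balanced and $\limsup n/n_{\rm na}<1$, then $P_e\ge\frac12-o(1)$.*

**Proof Sketch.** We lower the gain of a random group using the polynomial of least mean square that does so. This also shifts the gains of many other groups slightly, and an adaptive auditor could look for those shifts. We mask them by adding a small Gaussian polynomial under both hypotheses.

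We then simulate the binary data from Brownian observations, and stop the likelihood ratio of each candidate group when it reaches a fixed level. The auditor can correlate these likelihood ratios. We show, however, that the even moments of their correlations are at most four times the corresponding moments of a fixed kernel. It follows that, until the level approaches $d/D$, the auditor cannot direct extra effort at the harmed group. Sections B.1–B.4 give the full proof.

**Corollary 1** (Finite-Sample Limit). *There is an absolute $c>0$ such that, for all $3\le r\le k$, $\epsilon\le1/4$ and $\delta\le1/8$, every audit with $P_e\le\delta$ has*

$$n\ge c\,\frac D{\epsilon^2}\ln\frac d{D\delta}.$$

*If the audit is nonadaptive, then $n\ge cD\epsilon^{-2}\ln(d/\delta)$.*

**Phase Transition.** Together with Theorem 2 below, part (iii) shows that the best balanced audit passes from guessing to vanishing error at $n_{\rm na}$. In the setting of [1], where $r=k$, this budget is asymptotically eight times the one at which (1) stops being informative.

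**Epistemic Limits.** Excluding every interaction of order above $\lceil k/2\rceil$ leaves $D\ge d/2$, so the exponential barrier of [1] survives this assumption. For fixed $r$, no sampling plan supports more than $O\big((n\epsilon^2)^{1/(r+1)}\big)$ attributes.

## 4 Attaining the Limits

This section gives audits that match Theorem 1.

### 4.1 Audit Setup

For $u\ge1$ and $0<\delta<1$, let

$$n(u,\delta)=\Big\lceil\frac{2(1+\epsilon)D}{\epsilon^2}\Big(\sqrt{\ln(u/\delta)}+\sqrt{\ln(1/\delta)}\Big)^2\Big\rceil .$$

**Theorem 2** (Matching Audits). *(i) Either balanced sampling plan with $n\ge n(d,\delta)$ supports an audit whose two error probabilities are each at most $\delta$.*

*(ii) There is an adaptive audit with $P_e\le2\delta$ and budget at most $n(d/D,\delta)+17D\epsilon^{-2}\ln(8/\delta)$.*

**Proof Sketch.** We estimate the polynomial and flag the groups with a small estimated gain. The nonadaptive audit samples until no good group is likely to be flagged. The adaptive audit can afford $D$ false flags, which it resolves by repeated halving, as in median elimination [13, 6]. See Section B.6.

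### 4.2 Implications for the Design of Audits

Let $n^*_{\rm na}$ and $n^*_{\rm ad}$ be the least budgets at which a nonadaptive audit and an arbitrary audit, respectively, can achieve $P_e\le\delta$.

**Corollary 2** (Sample Complexity). *For all $3\le r\le k$, $\epsilon\le1/4$ and $\delta\le1/8$, up to absolute constants,*

$$n^*_{\rm na}\asymp\frac D{\epsilon^2}\ln\frac d\delta,\qquad n^*_{\rm ad}\asymp\frac D{\epsilon^2}\ln\frac d{D\delta}.$$

*Suppose $r\to\infty$ and $\epsilon\to0$. If $\ln(1/\delta)=o(\ln d)$, then*

$$1-2\delta-o(1)\le n^*_{\rm na}/n_{\rm na}\le1+o(1).$$

*If $\ln(1/\delta)=o(\ln(d/D))$, then the same bounds hold for $n^*_{\rm ad}/n_{\rm ad}$.*

When $\delta\to0$ slowly in this regime, adaptivity multiplies the cost by $1-\ln D/\ln d$. It saves nothing to first order if $r=o(k)$, and about half the budget if $r\approx0.11k$. For $r\ge k/2$ and fixed $\delta$, the first statement shows that it saves a factor of order $k$.

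**Remark.** Take $n=8\times10^9$ and $\epsilon=0.01$, for which [1] rules out 19 unstructured attributes. With $r=3$ and $k=36$ we have $D=7807$ and $n(d,0.05)<7.8\times10^9$. Uniform sampling then supports 36 attributes with both errors at most 5%.

## 5 Concluding Remarks

Limiting the order of interaction replaces the number of groups by the number of parameters in the cost of an audit. A logarithmic search cost remains, and adaptive sampling reduces it only from $\ln d$ to $\ln(d/D)$.

Our results have three limitations. They do not cover $r\le2$. The sharp constants are asymptotic, and the finite-sample constant in Corollary 1 is not optimized. For fixed $\delta$ and general sampling plans, the leading constant is determined only within a factor $1-2\delta$.

---

# Supplementary Material

## A Preliminaries and Notation

**Notation.** We write $\Lambda=\ln(d/D)$ and $\mathrm{Ent}(p)=-p\ln p-(1-p)\ln(1-p)$. The symbols $\mathbb E_a$, $\mathbb E_g$ and $\mathbb E_{a,b}$ denote averages over independent uniform groups. Define

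$$\phi_g=D^{-1/2}\big((-1)^{\sum_{i\in S}g_i}\big)_{S\subseteq[k],\,|S|\le r}\in\mathbb R^D,\qquad \kappa_{ab}=\langle\phi_a,\phi_b\rangle .$$

The polynomials of degree at most $r$ are the functions $g\mapsto\langle w,\phi_g\rangle$. Orthogonality of characters gives

$$\|\phi_g\|=1,\qquad \mathbb E_g\,\phi_g\phi_g^\top=I/D,\qquad \mathbb E_g\,\kappa_{ag}^2=1/D.\tag{2}$$

If $J$ is the set of coordinates where $a$ and $b$ differ, then

$$\kappa_{ab}=\frac1D\sum_{|S|\le r}(-1)^{|S\cap J|},\tag{3}$$

which depends only on $|J|$.

**Cited results.** Besides textbook stochastic calculus, concentration and testing inequalities, we use three facts.

- *Hypercontractivity* [14, Ch. 9]. On the uniform cube, a function $f$ of degree at most $r$ satisfies $\|f\|_q\le(q-1)^{r/2}\|f\|_2$ for $q\ge2$. Every $f$ satisfies $\sum_Ju^{|J|}\hat f(J)^2\le\|f\|_{1+u}^2$ for $0<u\le1$.
- *Volume of a Hamming ball* [15, Ch. 10]. If $0<p=r/k\le1/2$, then $e^{k\,\mathrm{Ent}(p)}/\sqrt{8r}\le D\le e^{k\,\mathrm{Ent}(p)}$.
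- *Simulation of coins* [16, Theorem 2 and Proposition 21]. Let $f$ be real analytic on a closed interval contained in $(0,1)$, with values in $(0,1)$. One algorithm turns independent coins of unknown bias $p$ in this interval into a coin of bias exactly $f(p)$. The number of coins it uses has exponential tails, uniformly in $p$.

## B Proofs

### B.1 Binary Samples from Brownian Motion

A *$(\mu_0,\rho)$-simulator* watches a Brownian motion with unknown drift $\mu$ until a stopping time $t$, possibly using independent randomness, and returns a sign $\pm1$. For all $|\mu|\le\mu_0$, the sign must have mean exactly $\mu$, with $\mathbb Et\le\rho$ and with $\mathbb Et^2$ bounded uniformly in $\mu$.

**Lemma 1.** *(a) There is a $(3/4,\rho_0)$-simulator for an absolute $\rho_0\ge1$. (b) For every $\eta>0$ there is a $(\mu_0,1+\eta)$-simulator for some $\mu_0>0$.*

*Proof.* Run the motion until it exits $[-1,1]$. Without drift, the exit side $z$ and the exit time $t$ are independent by symmetry. The Girsanov density $e^{\mu z-\mu^2t/2}$ factorizes, so they remain independent under drift $\mu$, and $\mathbb Ez=\tanh\mu$. Wald's identity gives $\mathbb Et=\tanh(\mu)/\mu\le1$. Also $t$ has exponential tails, uniformly for $|\mu|\le1$.

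(a) Feed successive exit sides to the algorithm of [16] for $f(p)=\frac12(1+\operatorname{artanh}(2p-1))$ on the interval $|2p-1|\le\tanh(3/4)$. The number of exits used is independent of their durations, so the total time has a bounded second moment.

(b) Write $\mu-\tanh\mu=\sum_{j\ge3}c_j\mu^j$. The radius of convergence is $\pi/2$, so $\sum j^2|c_j|<\infty$. Fix $y\ge1$ and put $e_y=\sum_j|c_j|y^{-j}=O(y^{-3})$. By Brownian scaling and (a), when $y|\mu|\le3/4$ we can produce a sign of mean $y\mu$ in expected time at most $\rho_0y^2$.

With probability $1/(1+e_y)$, return one exit side. With probability $|c_j|y^{-j}/(1+e_y)$, return $\operatorname{sign}(c_j)$ times the product of $j$ independent signs of mean $y\mu$. The output has mean $\mu/(1+e_y)$. The time has a bounded second moment, and its mean is at most

$$1+\rho_0y^2\sum_jj|c_j|y^{-j}=1+O(1/y).$$

A further Brownian scaling multiplies the drift by $1+e_y$ and the time by $(1+e_y)^2$. Now take $y$ large and $\mu_0=3/(4y(1+e_y))$. ∎

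### B.2 Stopped Likelihood Ratios

Fix $\sigma,\lambda,N,B>0$. An observer chooses $\psi_t\in\{\phi_g:g\in\mathcal G\}\cup\{0\}$ predictably, with finitely many switches, using its past observations and an independent random seed. It sees

$$\mathrm dO_t=\sigma\langle w,\psi_t\rangle\,\mathrm dt+\mathrm d\beta_t,\qquad0\le t\le N,$$

where $\beta$ is a standard Brownian motion. Let $Q$ be the law of the seed and the observations when $w\sim\mathcal N(0,I)$. Let $P_a$ be their law when $w\sim\mathcal N(\lambda\phi_a,I)$. Put

$$A_t=\sigma^2\!\int_0^t\!\psi_s\psi_s^\top \mathrm ds,\quad S_t=\sigma\!\int_0^t\!\psi_s\,\mathrm dO_s,\quad R_t=(I+A_t)^{-1},\quad M_t=I-R_t .$$

Then $0\preceq M_t\preceq I$ and $M_t\preceq A_t$.

Given $w$, the likelihood at time $t$ relative to Wiener measure is $\exp(\langle w,S_t\rangle-\frac12w^\top A_tw)$. Integrating over $w$ shows that the posterior mean under $Q$ is $\hat w_t=R_tS_t$. It also shows that the density of $P_a$ relative to $Q$ at time $t$ is

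$$L_t(a)=\exp\big(\lambda\langle\phi_a,\hat w_t\rangle-\tfrac12\lambda^2\phi_a^\top M_t\phi_a\big).$$

As in the Kalman–Bucy filter, the innovation $\xi_t=O_t-\sigma\int_0^t\langle\hat w_s,\psi_s\rangle\,\mathrm ds$ is a $Q$-Brownian motion in the observer's filtration. From $\mathrm dR_t=-\sigma^2R_t\psi_t\psi_t^\top R_t\,\mathrm dt$ we get $\mathrm d\hat w_t=\sigma R_t\psi_t\,\mathrm d\xi_t$. Hence, with $U_a(t)=\sigma\phi_a^\top R_t\psi_t$,

$$L_t(a)=\exp\Big(\lambda\int_0^tU_a\,\mathrm d\xi-\frac{\lambda^2}2\int_0^tU_a^2\,\mathrm ds\Big),\qquad\int_0^NU_aU_b\,\mathrm dt=\phi_a^\top M_N\phi_b.\tag{4}$$

Since $|U_a|\le\sigma$, all stochastic exponentials below have mean one.

Let $\tau_a$ be the first time at which $L_t(a)=e^B$, or $N$ if there is no such time. Define

$$\ell_a=L_{\tau_a}(a),\qquad\zeta_{ab}=\int_0^{\tau_a\wedge\tau_b}U_aU_b\,\mathrm dt,\qquad V_a=\lambda^2\zeta_{aa}.$$

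Thus $\ell_a\le e^B$ and $\mathbb E_Q\ell_a=1$. For a random array $f$, write

$$[f]=\mathbb E_Q\mathbb E_{a,b}\,\ell_a\ell_bf_{ab},\qquad F_j=[\kappa^j].$$

Finally, define the deterministic quantity

$$\Gamma=\mathbb E_{a,b}\Big[\kappa_{ab}^4\min\big\{e^{2\lambda^2|\kappa_{ab}|},\,e^B\big\}\Big].$$

**Lemma 2** (Moments of Stopped Likelihood Ratios). *For every observer:*

*(a) $[\zeta^j]\le4F_j$ for every even $j\ge2$.*

*(b) $F_4\le\frac43\Gamma$.*

*(c) $\operatorname{Cov}_Q(\ell_a,\ell_b)\le\lambda^2\,\mathbb E_Q(\ell_a\ell_b|\zeta_{ab}|)$ for all $a,b$.*

*(d) $\sqrt{DF_2}\le1+2\lambda^2\sqrt{DF_4}$ and $F_0\le1+\lambda^2(4F_4)^{1/4}F_0$.*

*Proof.* (a) Fix an outcome and work in $L^2[0,N]$. Put $\tilde U_a=U_a\mathbf 1_{[0,\tau_a]}$, so that $\zeta_{ab}=\langle\tilde U_a,\tilde U_b\rangle$. This equals $\langle\tilde U_a,U_b\rangle$ if $\tau_a\le\tau_b$, and $\langle\tilde U_b,U_a\rangle$ otherwise. Since $j$ is even,

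$$\zeta_{ab}^j\le\langle\tilde U_a,U_b\rangle^j+\langle\tilde U_b,U_a\rangle^j .$$

Let $\tilde\Phi=\mathbb E_a\,\ell_a\tilde U_a^{\otimes j}$ and $\Phi=\mathbb E_a\,\ell_aU_a^{\otimes j}$. Averaging with weights $\ell_a\ell_b$ gives $\|\tilde\Phi\|^2\le2\langle\tilde\Phi,\Phi\rangle$, so $\|\tilde\Phi\|\le2\|\Phi\|$.

The linear map $z\mapsto(\sigma z^\top R_t\psi_t)_{t\le N}$ sends $\phi_a$ to $U_a$. It is a contraction because $M_N\preceq I$, and so is its $j$th tensor power. Therefore

$$\mathbb E_{a,b}\,\ell_a\ell_b\zeta_{ab}^j=\|\tilde\Phi\|^2\le4\big\|\mathbb E_a\,\ell_a\phi_a^{\otimes j}\big\|^2=4\,\mathbb E_{a,b}\,\ell_a\ell_b\kappa_{ab}^j .$$

Take expectations under $Q$.

(b) The variable $\ell_a\ell_be^{-\lambda^2\zeta_{ab}}$ is the stochastic exponential of $\lambda\int(\tilde U_a+\tilde U_b)\,\mathrm d\xi$. Hence

$$\mathbb E_Q\,\ell_a\ell_be^{-\lambda^2\zeta_{ab}}=1.\tag{5}$$

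Also $\mathbb E_Q\,\ell_a\ell_b\le e^B$. These two facts show that the event $\{|\zeta_{ab}|\le2|\kappa_{ab}|\}$ contributes at most $\Gamma$ to $F_4$. On its complement, $\kappa_{ab}^4\le\zeta_{ab}^4/16$. By (a), $F_4\le\Gamma+F_4/4$, and $F_4$ is finite.

(c) Combine (5) with $1-e^{-x}\le|x|$.

(d) By (c), (2), Cauchy–Schwarz and (a),

$$F_2\le1/D+\lambda^2[\kappa^2|\zeta|]\le1/D+2\lambda^2\sqrt{F_4F_2}.$$

Solving this quadratic inequality gives the first claim. Similarly, Hölder's inequality gives

$$F_0\le1+\lambda^2[\,|\zeta|\,]\le1+\lambda^2(4F_4)^{1/4}F_0^{3/4}.$$

The second claim follows because $F_0\ge1$. ∎

**Lemma 3.** *Let $0<\eta<1$ and $v=2(1-\eta)B$. Every event $\mathcal A$ observable by time $N$ satisfies*

$$Q(\mathcal A^c)+\mathbb E_aP_a(\mathcal A)\ge1-\mathbb E_aP_a(V_a>v)-\sqrt{F_0-1}-e^{-\eta^2B/4}.$$

*Proof.* On $\{\tau_a=N\}$ we have $L_N(a)=\ell_a$. Under $Q$, the variable $\mathbb E_a\ell_a$ has mean 1 and variance $F_0-1$. Thus

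$$\mathbb E_aP_a(\mathcal A^c)\le Q(\mathcal A^c)+\sqrt{F_0-1}+\mathbb E_aP_a(\tau_a<N).$$

Put $u=\eta/2$. The variable $\ell_a^{1+u}e^{-u(1+u)V_a/2}$ is the stochastic exponential of $(1+u)\lambda\int\tilde U_a\,\mathrm d\xi$, so it has $Q$-mean one. On $\{\tau_a<N\}$ we have $\ell_a=e^B$. Hence

$$P_a(\tau_a<N,\,V_a\le v)=\mathbb E_Q\big(\ell_a\mathbf 1[\tau_a<N,\,V_a\le v]\big)\le e^{-uB+u(1+u)v/2}\le e^{-\eta^2B/4}.\qquad∎$$

### B.3 Estimates for the Kernel

**Lemma 4.** *Fix $K\ge1$ and $0<\eta<1$. Let $\lambda^2=Kk$ and $k\to\infty$. There is $c_K\in(0,1/2)$, depending only on $K$, such that:*

*(a) If $3\le r\le\sqrt k$ and $B=c_Kk$, then $k^4D\Gamma=o(B^2)$.*

*(b) If $r\to\infty$, $\Lambda/\ln k\to\infty$ and $B=(1-\eta)\Lambda$, then $k^4D\Gamma=o(B^2)$.*

*(c) If $r\to\infty$ and $B\le(1-\eta)\ln d$, then $k^4\Gamma\to0$.*

*Proof.* Let $\omega(x)=\#\{b:|\kappa_{ab}|>x\}$, which does not depend on $a$. We first prove two bounds for $4\le r\le k/2$.

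Put $p=r/k$. Let $\pi$ be uniform on $\{S:|S|\le r\}$, and let $\pi_p$ include each coordinate independently with probability $p$. The volume bound gives $\pi\le\sqrt{8r}\,\pi_p$ pointwise.

In (3), form $j=\min(|J|,k-|J|)$ disjoint pairs, each with one coordinate in $J$ and one outside it. Say that $S$ *splits* a pair if it contains exactly one of its coordinates. Exchanging the coordinates of the first split pair is an involution that preserves $|S|$ and reverses the sign in (3). Hence

$$|\kappa_{ab}|\le\pi(\text{no pair is split})\le\sqrt{8r}\,(1-2p(1-p))^j\le\sqrt{8r}\,e^{-pj}.$$

Counting the sets $J$ with $j<k/\sqrt r$ gives

$$\omega\big(\sqrt{8r}\,e^{-\sqrt r}\big)\le2e^{k\,\mathrm{Ent}(r^{-1/2})}.\tag{6}$$

Next, by (3), $\mathbb E_{a,b}\kappa_{ab}^4$ is the probability that four independent sets drawn from $\pi$ have empty symmetric difference. Under $\pi_p$ this probability is $2^{-k}(1+(1-2p)^4)^k$. The volume bound and Pinsker's inequality give $\Lambda\ge k(1-2p)^2/2$. Therefore

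$$d\,\mathbb E_{a,b}\kappa_{ab}^4\le(8r)^2e^{4\Lambda^2/k}.\tag{7}$$

By passing to subsequences, it suffices to treat three ranges of $r$.

*Range 1: $3\le r\le\sqrt k$.* Here $(k/r)^r\le D\le(k+1)^r=e^{o(k)}$. Uniformly for $x\ge k^{-5/4}$,

$$\frac{kx^{2/r}}{r\ln k}\to\infty.\tag{8}$$

Indeed, the numerator is at least $k^{1/6}$ for $r\le10$ and at least $k^{3/4}$ for $r>10$.

Apply hypercontractivity to $b\mapsto\kappa_{ab}$ with $q=kx^{2/r}/(er)$, which is at least 2 for large $k$. It gives $\|\kappa\|_q\le(qr/k)^{r/2}=xe^{-r/2}$. By Markov's inequality,

$$\Pr_b(|\kappa_{ab}|\ge x)\le\exp\big(-kx^{2/r}/(2e)\big).\tag{9}$$

Let $x_0=(8eK)^{-3}$, and split $\Gamma$ according to the value $x=|\kappa_{ab}|$.

- Values $x\le k^{-5/4}$ contribute $O(k^{-5/2}/D)$, by (2).
- For $k^{-5/4}<x\le x_0$, the assumption $r\ge3$ gives $2\lambda^2x\le2Kx_0^{1/3}kx^{2/r}=kx^{2/r}/(4e)$. There are at most $k+1$ such values. By (9), each contributes at most $\exp(-kx^{2/r}/(4e))$. By (8), their total is $o(k^{-2}/D)$.
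- Values $x>x_0$ contribute at most $e^B\omega(x_0)/d$.

Thus $\Gamma\le o(k^{-2}/D)+e^B\omega(x_0)/d$.

Take $c_K=x_0^{2/3}/(4e)$. Then (9) gives $\omega(x_0)/d\le e^{-2c_Kk}$, which proves (a). If $r\to\infty$, then (6) gives $\omega(x_0)=e^{o(k)}$. The last term is then exponentially small in $k$ whenever $B\le(1-\eta)\ln d$. This proves (c). It also proves (b), since $\Lambda\sim k\ln2$ in this range.

*Range 2: $\sqrt k<r\le k/2$.* By (6), $\ln\omega(k^{-3})=O(k^{3/4}\ln k)$. Splitting at $k^{-3}$ gives

$$\Gamma\le O(k^{-6}/D)+e^B\omega(k^{-3})/d .$$

This proves (c), and it proves (b) when $\Lambda\ge k^{0.9}$. If $\Lambda<k^{0.9}$ in (b), then (7) gives

$$k^4D\Gamma\le64k^6e^{-\eta\Lambda+4\Lambda^2/k}\to0 .$$

*Range 3: $r>k/2$.* Here $D\ge d/2$, so case (b) does not occur. The bound $\Gamma\le e^B/D$ gives (c). ∎

### B.4 Proof of Theorem 1

We call the case $r\to\infty$, $\epsilon\to0$ the *sharp regime*. We may assume $n\le n_{\rm na}$ in (i) and (iii), and $n\le n_{\rm ad}$ in (ii), since otherwise there is nothing to prove. By passing to subsequences, we may also assume that $r\le\sqrt k$ either always or never holds, and that $\Lambda/\ln k$ either is bounded or tends to infinity.

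**Step 1: Parameters.** In the sharp regime, fix any $\eta\in(0,1/4]$ and use the simulator of Lemma 1(b), with $\rho=1+\eta$. For the general statement, fix $\eta=1/4$ and use Lemma 1(a), with $\rho=\rho_0$. In both cases $3\epsilon\le\mu_0$ for large $k$. Set

$$\sigma=\frac{\eta\epsilon}{2\sqrt k},\qquad K=\frac{4(1+2\eta)^2}{\eta^2},\qquad\lambda^2=Kk,\qquad N=(1+\eta)\rho n+k .$$

Then $\lambda\sigma=(1+2\eta)\epsilon$.

Take $B=(1-\eta)\ln d$ for (i) and (iii), and $B=(1-\eta)\Lambda$ for (ii). The one exception is the general statement with $r\le\sqrt k$, where we take $B=c_Kk$. In every case $B\to\infty$ and $B\le k$. Put

$$v=2(1-\eta)B,\qquad s=\frac{n\epsilon^2}D,\qquad\rho'=(1+2\eta)^2(1+\eta)\rho,\qquad T=\frac{\lambda^2\sigma^2N}D .$$

Since $D\ge\binom k3$, we have $T=\rho's+o(1)=O(B)$. Lemma 4(a) or 4(c) gives $k^4\Gamma\to0$. By Lemma 2(b) and 2(d), it follows that $F_0\to1$.

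**Step 2: Reduction to the Gaussian experiment.** For $w\in\mathbb R^D$, define the polynomial

$$\theta_w(g)=(1+\eta)\epsilon-\sigma\langle w,\phi_g\rangle .$$

Call $w$ *typical* if $|\langle w-\bar w,\phi_g\rangle|<2\sqrt k$ for all $g$, where $\bar w$ is the mean of its prior. This fails with probability at most $2^{k+1}e^{-2k}=o(1)$. A typical $w$ has the following properties:

- $\min_g\theta_w(g)>\epsilon$ under the prior of $Q$;
- $\theta_w(a)<0$ under the prior of $P_a$;
- $|\theta_w|\le(2+4\eta)\epsilon\le3\epsilon$ under either prior.

To realize $\theta_w$ as a gain, let group $g$ have $X=x_g$, and let $Y=h_p(x_g,g)$ with probability $(1+\theta_w(g))/2$.

The observer now runs the audit. When the audit requests group $g$, the observer sets $\psi_t=\phi_g$. The increments of $(1+\eta)\epsilon t-O_t$ then form a Brownian motion with drift $\theta_w(g)$, which the observer feeds to the simulator. It gives the audit the sample $(x_g,h_p(x_g,g))$ if the sign is $+1$, and $(x_g,h_0(x_g))$ otherwise. When the audit ends, the observer sets $\psi_t=0$.

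For typical $w$ and without a time limit, this reproduces the law of the audit exactly. Let $t_i$ be the time spent on sample $i$. Given $w$ and the past, $t_i$ has mean at most $\rho$ and a bounded second moment. Chebyshev's inequality for the centered sum, which is a martingale, gives

$$\Pr\Big(\sum_it_i>N\Big)=O\Big(\frac n{(\eta\rho n+k)^2}\Big)=O(1/k).$$

Apply Lemma 3 to the event that the audit ends by time $N$ and certifies. This yields

$$2P_e\ge1-\mathbb E_aP_a(V_a>v)-o(1).\tag{10}$$

**Step 3: Nonadaptive audits.** Put $I_a=\epsilon^2\sum_i\kappa_{ag_i}^2$. By (2), $\mathbb E_aI_a\le s$. Since $M_N\preceq A_N$,

$$V_a\le(1+2\eta)^2\,\epsilon^2\sum_it_i\kappa_{ag_i}^2 .$$

Condition on the sampling plan, on $a$, and on a typical $w$. Then $\epsilon^2\sum_it_i\kappa_{ag_i}^2$ is at most $\rho I_a$ plus a centered martingale of variance $O(I_a)$. If $\rho'I_a\le v$, then $(1+2\eta)^2\rho I_a\le v/(1+\eta)$, and Chebyshev's inequality bounds the probability of $V_a>v$ by $O(1/v)$. Hence

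$$\mathbb E_aP_a(V_a>v)\le\Pr(\rho'I_a>v)+o(1)\le\rho's/v+o(1).\tag{11}$$

**Step 4: Adaptive audits.** Let $\Sigma=\mathbb E_a\,\ell_a\phi_a\phi_a^\top$. The variable $V_a$ is determined by time $\tau_a$, and (4) gives $V_a\le\lambda^2\phi_a^\top M_N\phi_a$. By Markov's inequality,

$$v\,\mathbb E_aP_a(V_a>v)\le\mathbb E_Q\mathbb E_a\,\ell_aV_a\le\lambda^2\,\mathbb E_Q\operatorname{tr}(M_N\Sigma).\tag{12}$$

We claim that

$$\lambda^2\,\mathbb E_Q\operatorname{tr}(M_N\Sigma)\le(1+\eta)T+o(B).\tag{13}$$

*Case 1: $\Lambda/\ln k\to\infty$.* We have $\mathbb E_Q\Sigma=I/D$ and $\mathbb E_Q\|\Sigma-I/D\|_F^2=F_2-1/D$. Also $\|M_N\|_F^2\le\operatorname{tr}M_N\le\sigma^2N$. By Cauchy–Schwarz,

$$\lambda^2\,\mathbb E_Q\operatorname{tr}(M_N\Sigma)\le T+\sqrt{T\lambda^2(DF_2-1)} .$$

Lemma 4(a) or 4(b), with Lemma 2(b), gives $\lambda^2\sqrt{DF_4}=o(B/k)$. By Lemma 2(d), $\lambda^2(DF_2-1)=o(B)$. Since $T=O(B)$, this proves (13).

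*Case 2: $d/D\le k^\alpha$ for a fixed $\alpha$.* Here $r>\sqrt k$ and $B=(1-\eta)\Lambda$. We show that very few groups are unusually informative to sample.

For a fixed integer $j$, call two groups *far* if their Hamming distance lies strictly between $j$ and $k-j$, and *near* otherwise. We have $\sum_b\kappa_{ab}^2=d/D$, and $\kappa_{ab}$ depends only on the distance. Far pairs therefore satisfy $\kappa_{ab}^2\le k^\alpha/\binom kj$. Choose $j=j(\alpha)$ so that, for large $k$, all far pairs satisfy

$$|\kappa_{ab}|\le x:=k^{-3\alpha-3}.$$

By (3), the Fourier coefficient at $J$ of $f(S)=\mathbf 1[|S|\le r]$ is $e^{-\Lambda}\kappa_{ab}$. Apply the second form of hypercontractivity, with $u=1/\Lambda$, to $f$ and to $(-1)^{|S|}f$. Both functions have squared $(1+u)$-norm $e^{-2\Lambda/(1+u)}\le e^{2-2\Lambda}$. The first controls distances at most $j$, and the second controls distances at least $k-j$. We obtain

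$$\sum_{a\text{ near }g}\kappa_{ag}^2\le2e^2\Lambda^j .$$

Let $G(g)=D\,\phi_g^\top\Sigma\phi_g=D\,\mathbb E_a\,\ell_a\kappa_{ag}^2$. Split it as $G_{\rm near}+G_{\rm far}$ according to the position of $a$ relative to $g$. Since $\Lambda\to\infty$, we have, for all $g$ and all outcomes,

$$G_{\rm near}(g)\le2e^2\Lambda^je^{B-\Lambda}=o(1).$$

For the far part, $\mathbb E_QG_{\rm far}(g)\le1$. Put

$$W_{ab}=D^2\,\mathbb E_g\big(\kappa_{ag}^2\kappa_{bg}^2\,\mathbf 1[a\text{ and }b\text{ are far from }g]\big).$$

By (2), $0\le W_{ab}\le Dx^2$ and $\mathbb E_{a,b}W_{ab}\le1$. Hence $[W^2]\le e^BDx^2$. Also $F_2\le e^B/D$. Lemma 2(c), Cauchy–Schwarz and Lemma 2(a) give

$$\mathbb E_g\operatorname{Var}_QG_{\rm far}(g)=\mathbb E_{a,b}W_{ab}\operatorname{Cov}_Q(\ell_a,\ell_b)\le\lambda^2\sqrt{[W^2]\,[\zeta^2]}\le2\lambda^2e^Bx .$$

Let $\mathcal E=\{g:G_{\rm far}(g)>1+\eta\}$. By Chebyshev's inequality, $\mathbb E_Q|\mathcal E|\le2d\lambda^2e^Bx/\eta^2$.

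For each outcome write $A_N=A'+A''$, where $A''$ collects the time spent on groups in $\mathcal E$. Then

$$M_N=\big(I-(I+A')^{-1}\big)+\big((I+A')^{-1}-(I+A_N)^{-1}\big).$$

The first term is at most $A'$ in the semidefinite order. The second lies between $0$ and $I$. It equals $(I+A')^{-1}A''(I+A_N)^{-1}$, so its rank, and hence its trace, is at most $|\mathcal E|$. Since $\Sigma\preceq(e^B/D)I$ and $G\le1+\eta+o(1)$ outside $\mathcal E$,

$$\lambda^2\operatorname{tr}(M_N\Sigma)\le(1+\eta+o(1))\,T+\lambda^2e^B|\mathcal E|/D .$$

The last term has expectation at most $2\lambda^4e^{3\Lambda}x/\eta^2=O(1/k)$. This proves (13).

**Step 5: Conclusion.** By (10)–(13), both (i) and (ii) satisfy

$$2P_e\ge1-\frac{(1+\eta)\rho'}{1-\eta}\cdot\frac{n\epsilon^2}{2DB}-o(1).$$

For the general statement, $\eta$, $\rho'$ and $c_K$ are absolute constants. Thus $B$ is at least an absolute multiple of $\ln d$ in (i), and of $\Lambda$ in (ii). This gives the constant $C$.

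In the sharp regime, the coefficient of $n/n_{\rm na}$ or $n/n_{\rm ad}$ is $(1+\eta)^3(1+2\eta)^2/(1-\eta)^2$. These ratios are at most 1 and $\eta$ is arbitrary, so we may take $C=1$.

For (iii), choose $\eta$ so small that $\limsup\rho's/v<1$. With equal group sizes, $I_a=s$ for every $a$. With i.i.d. uniform groups, $I_a$ has mean $s$ and variance at most $s$. In both cases $\Pr(\rho'I_a>v)\to0$. Now (10) and the first inequality in (11) give $2P_e\ge1-o(1)$. ∎

### B.5 Proof of Corollary 1

Take $\epsilon'$ slightly larger than $\epsilon$. Compare the constant gain $\epsilon$, which lies in $H_1$, with the gain $g\mapsto\epsilon-\epsilon'\kappa_{ag}$, which lies in $H_0$. Realize both as in Step 2 above.

The Kullback–Leibler divergence between signs of means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. By the chain rule, the divergence between the two laws of the audit is at most

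$$\frac{\epsilon'^2}{1-(\epsilon+\epsilon')^2}\ \mathbb E\sum_i\kappa_{ag_i}^2,$$

where the expectation is under the constant gain. By (2), some $a$ has $\mathbb E\sum_i\kappa_{ag_i}^2\le n/D$. The Bretagnolle–Huber inequality states that the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. Letting $\epsilon'\downarrow\epsilon$ gives $P_e\ge\frac14\exp(-4n\epsilon^2/(3D))$. Thus $P_e\le\delta\le1/8$ implies

$$n\epsilon^2/D\ge\tfrac14\ln(1/\delta).\tag{14}$$

It remains to show that $n\epsilon^2/D\ge c'\Lambda$ for an absolute $c'>0$. Otherwise there is a sequence of audits with $P_e\le1/8$ and $n/n_{\rm ad}\to0$. By (14), $\Lambda\to\infty$ along this sequence, and so $k\to\infty$. Theorem 1(ii) then gives $P_e\ge\frac12-o(1)$, a contradiction. For nonadaptive audits, use $\ln d$ and Theorem 1(i) in the same way. ∎

### B.6 Proof of Theorem 2

Under either balanced plan, set

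$$\hat\theta(a)=\frac Dn\sum_{i=1}^n\kappa_{ag_i}Z_i .$$

By (2), this estimate is unbiased. The variables $D\kappa_{ag_i}Z_i$ are independent and lie within $2D$ of their means. Their variances sum to at most $nD$. For $0<x\le\epsilon$, Bernstein's inequality bounds the probability of each one-sided deviation of size $x$ by

$$\exp\Big(-\frac{nx^2}{2(1+\epsilon)D}\Big).$$

Suppose $n\ge n(u,\delta)$, and *flag* group $a$ if

$$\hat\theta(a)\le\frac{\epsilon\sqrt{\ln(1/\delta)}}{\sqrt{\ln(u/\delta)}+\sqrt{\ln(1/\delta)}} .$$

A group with $\theta(a)<0$ escapes flagging with probability at most $\delta$. A group with $\theta(a)\ge\epsilon$ is flagged with probability at most $\delta/u$.

(i) Take $u=d$, and certify if no group is flagged. Each error probability is at most $\delta$.

(ii) Take $u=d/D$ and sample uniformly. Refuse if more than $D$ groups are flagged. Under $H_1$ this has probability at most $\delta$, by Markov's inequality.

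Otherwise proceed in rounds $j=1,2,\dots$, and certify as soon as no flagged group remains. In round $j$, draw

$$m_j=\lceil8\epsilon^{-2}\ln(2^{j+1}/\delta)\rceil$$

fresh samples from each flagged group. Unflag a group if its sample mean exceeds $\epsilon/2$. Refuse if more than half of the groups that entered the round remain flagged.

By Hoeffding's inequality, each one-sided deviation of size $\epsilon/2$ in round $j$ has probability at most $\delta2^{-j-1}$. Under $H_1$, Markov's inequality bounds the probability of refusing in round $j$ by $\delta2^{-j}$. Under $H_0$, a fixed harmed group is unflagged in round $j$ with probability at most $\delta2^{-j-1}$. Including the first stage, each error probability is at most $2\delta$. The number of samples used in the rounds is at most

$$\sum_{j\ge1}2^{1-j}Dm_j\le D\big(2+16\epsilon^{-2}\ln(8/\delta)\big)\le17D\epsilon^{-2}\ln(8/\delta).\qquad∎$$

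### B.7 Proof of Corollary 2

The first statement combines Corollary 1 with Theorem 2, using $\delta/2$ in place of $\delta$ in part (ii).

Under the asymptotic hypotheses, the budgets in Theorem 2 are $(1+o(1))n_{\rm na}$ and $(1+o(1))n_{\rm ad}$. The hypothesis on $\delta$ in the adaptive case forces $d/D\to\infty$. Theorem 1 therefore applies with $C=1$. It gives $2\delta\ge1-n^*_{\rm na}/n_{\rm na}-o(1)$ and $2\delta\ge1-n^*_{\rm ad}/n_{\rm ad}-o(1)$, which are the stated lower bounds. ∎
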